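\documentclass{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{definition}[theorem]{\textbf{Definition}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}

\newcommand{\ZB}{Z_\mathrm{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Bethe Lower Bound: A Characterization for Free Unary Potentials, and Undecidability without Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ruozzi proved that the Bethe partition function of a log-supermodular graphical model never exceeds the true partition function. We ask which other sets of potentials over a finite alphabet have this property on every factor graph. If the unary potentials are arbitrary, we prove a converse to Ruozzi's theorem: the bound always holds if and only if the potentials are log-supermodular once impossible labels are deleted and the remaining labels are suitably ordered. This holds for all arities, allows hard constraints, and gives a finite test for finite sets of rational potentials. If there are no unary potentials, we prove that no test exists. It is undecidable whether a single symmetric matrix of positive integers, placed on every edge, satisfies the bound on all graphs. This remains true for matrices of a fixed size that are arbitrarily close to log-supermodular ones.
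\end{abstract}

\section{Introduction}

The Bethe approximation is the estimate of the partition function that underlies belief propagation (BP) \cite{yfw}. It can err in either direction, and it is more useful when the direction is known in advance. Sudderth, Wainwright, and Willsky \cite{sww} conjectured that it is a lower bound for attractive binary models. Ruozzi \cite{ruozzi} proved this for all log-supermodular potentials, with arbitrary unary potentials and on every factor graph. He showed that every $k$-cover $H$ of such a model $G$ satisfies $Z(H)\leq Z(G)^k$, and then applied Vontobel's description of the Bethe partition function by graph covers \cite{vontobel}.

Several other sufficient conditions are known, and each gives up some of this freedom. The bound for the ferromagnetic Potts model \cite{beyond} restricts the unary potentials. The bounds for permanents \cite{gurvits} and for real stable potentials \cite{sv} restrict the way in which factors may share variables. Csikv\'ari, Ruozzi, and Shams \cite{crs} studied weighted homomorphism counts of bipartite graphs and found both positive cases and counterexamples. These results leave a basic question: which potentials make the Bethe partition function a lower bound on every factor graph?

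Our first contribution answers this question in the setting of \cite{ruozzi}, where the unary potentials are free. This is the usual situation in inference, as the unary potentials carry the data. We show that log-supermodularity, up to deleting impossible labels and ordering the rest, is then necessary as well as sufficient. The result covers every finite alphabet and every arity, and the potentials may vanish. It also shows that the Bethe bound on factor graphs with one cycle already implies the inequality $Z(H)\leq Z(G)^k$ for all covers of all factor graphs.

Our second contribution shows that the hypothesis on unary potentials cannot be dropped. Given one symmetric matrix of positive integers, it is undecidable whether the Bethe partition function is a lower bound on the weighted homomorphism count of every graph. Consequently, no effective list of sufficient conditions can account for all matrices that satisfy the bound. The reduction uses Ruozzi's theorem as one of its steps.

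Both proofs draw on earlier ideas. The analysis of a single cycle by its transfer matrix goes back to Weiss \cite{weiss}. The graph on pairs of labels in Section \ref{sec:links} is adapted from the work of Kolmogorov and \v{Z}ivn\'y on valued constraint satisfaction \cite{kz}; see \cite{chen} for the related classification of approximate counting problems. The search for orders that make a cost function submodular has been studied in optimization \cite{schlesinger, ccj, hr, ktz}, and Section \ref{sec:orders} is close in spirit to that work. In Section \ref{sec:undec}, we follow \cite{sww} in showing that every term of a loop expansion \cite{cc} is nonnegative.

\section{Undirected Graphical Models}

Fix a finite set $D$ of labels. A \textit{model} $G$ consists of a finite set $V$ of variables, unary potentials $\phi_i:D\to\R_{\geq0}$ for $i\in V$, and a finite list $\mathcal{A}$ of factors. Each factor $\alpha$ is a tuple of distinct variables together with a potential $\psi_\alpha:D^{|\alpha|}\to\R_{\geq0}$. The partition function is
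\[Z(G)=\sum_{x\in D^V}\prod_{i\in V}\phi_i(x_i)\prod_{\alpha\in\mathcal{A}}\psi_\alpha(x_\alpha).\]
The factor graph joins each factor to its variables. We call $G$ \textit{unicyclic} if this graph is connected and has exactly one cycle.

\begin{definition}
Let $S_1,\ldots,S_r$ be finite linearly ordered sets. A nonnegative function $\psi$ on $S_1\times\cdots\times S_r$ is \textbf{log-supermodular} if $\psi(x)\psi(y)\leq\psi(x\wedge y)\psi(x\vee y)$ for all $x$ and $y$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.
\end{definition}

\subsection{Graph Covers}

A \textit{$k$-cover} of $G$ is obtained by making $k$ copies of every node of the factor graph and replacing each edge with a perfect matching between the copies of its endpoints. Copies keep the potentials of the originals. In a random $k$-cover, the matchings are uniform and independent.

\begin{theorem}[Ruozzi]\label{thm:ruozzi}
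Suppose that each variable of $G$ ranges over its own finite linearly ordered set and that every $\psi_\alpha$ is log-supermodular. Then $Z(H)\leq Z(G)^k$ for every $k$-cover $H$ of $G$.
\end{theorem}
\begin{proof}
For binary variables, see Theorem 4.1 of \cite{ruozzi}. In general, encode the $j^{th}$ of $m$ ordered labels by the binary word $1^j0^{m-j}$. Regard each potential, including each $\phi_i$, as a factor on the corresponding bits that vanishes off the codewords. These factors are log-supermodular because the encoding preserves $\wedge$ and $\vee$. Each $k$-cover of $G$ gives a $k$-cover of the binary model with the same partition function.
\end{proof}

\subsection{Bethe Approximations}

Consider probability distributions $\tau_i$ on $D$ and $\tau_\alpha$ on $D^{|\alpha|}$ such that $\tau_i$ is the marginal of $\tau_\alpha$ at $i$ whenever $i\in\alpha$. The Bethe partition function is defined by maximizing over all such collections:
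\[\log\ZB(G)=\max_\tau\Big[\sum_{i}\sum_{x_i}\tau_i(x_i)\log\frac{\phi_i(x_i)}{\tau_i(x_i)}+\sum_\alpha\sum_{x_\alpha}\tau_\alpha(x_\alpha)\log\frac{\psi_\alpha(x_\alpha)\prod_{i\in\alpha}\tau_i(x_i)}{\tau_\alpha(x_\alpha)}\Big].\]
If all potentials are strictly positive, then the maximum is attained at the beliefs of a fixed point of BP with positive messages \cite{yfw}. We also use the following description, which holds for all nonnegative potentials.

\begin{theorem}[Vontobel]\label{thm:vontobel}
If $H_k$ is a random $k$-cover of $G$, then
\[\ZB(G)=\limsup_{k\to\infty}\big(\mathbb{E}\,Z(H_k)\big)^{1/k}.\]
\end{theorem}
\begin{proof}
See \cite{vontobel}.
\end{proof}

In a unicyclic model, we can sum out the trees attached to the cycle and multiply the resulting matrices around the cycle. We call the product the \textit{transfer matrix}, and we write $\rho$ for the spectral radius.

\begin{lemma}\label{lem:cycle}
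If $G$ is unicyclic with transfer matrix $T$, then $Z(G)=\tr T$ and $\ZB(G)=\rho(T)$.
\end{lemma}
\begin{proof}
The first identity is immediate. In $H_k$, the matchings around the cycle compose to a uniform permutation of $k$ points, and each of its cycles of length $l$ contributes a factor $\tr T^l$ to $Z(H_k)$. The exponential formula gives
\[\sum_{k\geq0}z^k\,\mathbb{E}\,Z(H_k)=\exp\Big(\sum_{l\geq1}\frac{z^l\tr T^l}{l}\Big)=\frac1{\det(I-zT)}.\]
The radius of convergence is $1/\rho(T)$, so the claim follows from Theorem \ref{thm:vontobel}.
\end{proof}

\section{Models with Free Unary Potentials}

Let $\Gamma$ be a set, possibly infinite, of nonnegative potentials over $D$. A \textit{$\Gamma$-model} is a model in which every $\psi_\alpha$ belongs to $\Gamma$. Its unary potentials are arbitrary nonnegative functions.

\begin{definition}
A tuple $(S_1,\ldots,S_r)$ of nonempty subsets of $D$ is \textbf{full} for $\psi:D^r\to\R_{\geq0}$ if, for every $i$ and every $a\in S_i$, some $x\in S_1\times\cdots\times S_r$ has $x_i=a$ and $\psi(x)>0$.

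The set $\Gamma$ is \textbf{orderable} if each nonempty $S\subseteq D$ can be given a linear order so that the restriction of $\psi$ to $S_1\times\cdots\times S_r$ is log-supermodular whenever $\psi\in\Gamma$ and $(S_1,\ldots,S_r)$ is full for $\psi$.
\end{definition}

The orders on different subsets need not agree with one another.

\begin{theorem}\label{thm:main}
For every set $\Gamma$ of nonnegative potentials over a finite set $D$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\ZB(G)\leq Z(G)$ for every $\Gamma$-model $G$.
\item[(b)] $\ZB(G)\leq Z(G)$ for every unicyclic $\Gamma$-model $G$.
\item[(c)] $\Gamma$ is orderable.
\item[(d)] $Z(H)\leq Z(G)^k$ for every $\Gamma$-model $G$, every $k$, and every $k$-cover $H$ of $G$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:vontobel} shows that (d) implies (a), and (a) clearly implies (b). To see that (c) implies (d), start with $S_i=D$ for every variable. As long as there are a factor $\alpha$, a variable $i\in\alpha$, and a label $a\in S_i$ such that $\psi_\alpha$ vanishes at all $x_\alpha\in\prod_{j\in\alpha}S_j$ with $x_i=a$, delete $a$ from $S_i$. By induction, no assignment of positive weight on $G$ or on a cover of $G$ uses a deleted label. If some $S_i$ becomes empty, then $Z(H)=Z(G)=0$. Otherwise, the remaining sets are full for every factor, and Theorem \ref{thm:ruozzi} applies.

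It remains to prove that (b) implies (c). We assume (b) throughout Sections \ref{sec:links} and \ref{sec:orders}.

\subsection{Links and Tournaments}\label{sec:links}

Take $\psi\in\Gamma$, a full tuple $(S_1,\ldots,S_r)$, positions $i\neq j$, and strictly positive functions $w_l$ on $S_l$ for $l\neq i,j$. The $S_i\times S_j$ matrix
\[M(a,p)=\sum_{\substack{x\in S_1\times\cdots\times S_r\\ x_i=a,\ x_j=p}}\psi(x)\prod_{l\neq i,j}w_l(x_l)\]
is called a \textit{link} from $S_i$ to $S_j$. A link has no zero row or column, and its transpose is a link.

Suppose that $M_1,\ldots,M_t$ is a closed chain of links with $t\geq3$, and that $E_1,\ldots,E_t$ are diagonal zero-one matrices of the appropriate sizes. Then $T=E_1M_1\cdots E_tM_t$ is, up to zero rows and columns, the transfer matrix of a unicyclic $\Gamma$-model. Indeed, use one factor for each link, place the $E_s$ on the variables of the cycle, and place the $w_l$ on new variables of degree one, extending all unary potentials by zero to $D$. By (b) and Lemma \ref{lem:cycle},
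\begin{equation}\label{eq:trace}
\tr T\geq\rho(T).
\end{equation}

A \textit{pair} is a triple $(S,a,b)$ with $a,b\in S\subseteq D$ and $a\neq b$, and its reversal is $(S,b,a)$. Call $(S,a,b)$ and $(S',p,q)$ \textit{adjacent} if some link $M$ from $S$ to $S'$ satisfies
\[M(a,p)M(b,q)>M(a,q)M(b,p).\]
Adjacency is symmetric, and it is preserved when both pairs are reversed.

\begin{definition}
A choice of a tournament on each nonempty $S\subseteq D$ is \textbf{compatible} if, whenever $(S,a,b)$ and $(S',p,q)$ are adjacent, $a\to b$ in $S$ if and only if $p\to q$ in $S'$.
\end{definition}

For a compatible choice, every link satisfies
\begin{equation}\label{eq:minor}
M(a,p)M(b,q)\geq M(a,q)M(b,p)\qquad\text{whenever } a\to b\text{ and }p\to q.
\end{equation}

\begin{lemma}\label{lem:exists}
A compatible choice of tournaments exists.
\end{lemma}
\begin{proof}
Suppose that a walk in the adjacency graph leads from a pair to its reversal. Restrict each link on the walk to the two rows and two columns that witness the adjacency. Listed in the order of the pairs, each restriction has positive determinant. Since the last pair reverses the first, their product is a nonnegative $2\times2$ transfer matrix with negative determinant. Going around three times if necessary, we may assume that the chain has length at least three. One eigenvalue is negative, which contradicts (\ref{eq:trace}).

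Reversal therefore maps each component of the adjacency graph to a different component. Select one component from each such couple, and put $a\to b$ in $S$ when $(S,a,b)$ lies in a selected component.
\end{proof}

These tournaments may have directed cycles. The next lemma shows that links treat directed triangles very rigidly.

\begin{lemma}\label{lem:triangle}
Fix a compatible choice, a link $M$, and rows $a\to b\to c\to a$. These three rows of $M$ are either all proportional or have pairwise disjoint supports. In the second case, any columns $p,q,s$ in their respective supports satisfy $p\to q\to s\to p$.
\end{lemma}
\begin{proof}
View the columns as vectors in $\R^3$ with coordinates $a,b,c$. By (\ref{eq:minor}), the cross product of two columns never has entries of opposite signs. If the rows are not all proportional, then two columns $u,v$ have $u\times v\neq0$, and by symmetry we may assume that its $c$-entry is nonzero. Since $u$ and $v$ are nonnegative and orthogonal to $u\times v$, we get $u_c=v_c=0$.

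Choose a column $w$ with $w_c>0$. The first two entries of $w\times u$ are $-w_cu_b$ and $w_cu_a$, so $u_au_b=0$. Likewise $v_av_b=0$. Hence $u$ and $v$ are positive multiples of the unit vectors $e_a$ and $e_b$, in some order. For any column $y$, we have $y\times e_a=(0,y_c,-y_b)$ and $y\times e_b=(-y_c,0,y_a)$, so $y_by_c=y_ay_c=0$. In particular, $w$ is a multiple of $e_c$, and the same argument gives $y_ay_b=0$. Thus the supports are disjoint. The last claim follows from compatibility.
\end{proof}

\subsection{From Tournaments to Linear Orders}\label{sec:orders}

A \textit{module} of a tournament is a nonempty set $X$ such that each vertex outside $X$ either beats all of $X$ or is beaten by all of $X$. Singletons and strong components are modules. We need three standard facts from the theory of modular decomposition \cite{gallai}, and we include their proofs.

\begin{lemma}\label{lem:modules}
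Let $P$ be a strong component of a tournament $S$, with $|P|>1$.
\begin{enumerate}
\item[(i)] For every partition of $P$ into two nonempty parts, some directed triangle in $P$ meets both parts.
\item[(ii)] A module of $S$ that meets $P$ either contains $P$ or is contained in $P$.
\item[(iii)] The maximal proper modules of $P$, which we call its \textbf{blocks}, partition $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take a shortest directed cycle that meets both parts, and suppose that its length is at least four. One part contains at least two of its vertices. Choose such a vertex $b$ with a neighbor on the cycle in the other part, and let $a\to b\to c$ be consecutive. If $c\to a$, we have a triangle that meets both parts. If $a\to c$, we may skip $b$. Both contradict minimality.

(ii) Let $Y$ be a module that meets $P$, and let $y\in Y\setminus P$. By symmetry, assume that $y$ beats all of $P$. Then $Y\cap P$ beats all of $P\setminus Y$, so $P\setminus Y$ is empty.

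(iii) Let $X$ and $Y$ be distinct maximal proper modules that intersect. Their union is a module, so it equals $P$. Take $x\in X\setminus Y$ and $y\in Y\setminus X$, say with $x\to y$. Every vertex of $X\setminus Y$ then beats $y$, and hence all of $Y$. This is impossible because $P$ is strongly connected.
\end{proof}

\begin{lemma}\label{lem:transport}
Fix a compatible choice, a link $M$ from $S$ to $S'$, and a strong component $P$ of $S$ with $|P|>1$. Suppose that the rows of $M$ indexed by $P$ are not all proportional. Then there are a strong component $P'$ of $S'$ with $|P'|>1$ and a bijection $X\mapsto X'$ from the blocks of $P$ to the blocks of $P'$ such that, whenever $M(a,p)>0$, we have $a\in X$ if and only if $p\in X'$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:modules}(i) and Lemma \ref{lem:triangle}, $P$ contains a directed triangle $a,b,c$ whose rows have disjoint supports.

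Consider the bipartite graph on $S\sqcup S'$ whose edges are the positive entries of $M$, and call its connected components \textit{pieces}. If $(y,p)$ and $(z,q)$ are edges in different pieces, then $(S,y,z)$ is adjacent to $(S',p,q)$. So $y\to z$ if and only if $p\to q$. By connectivity, all arcs between the rows of two given pieces point the same way, and the arcs between their columns point that way too. In particular, the rows of a piece form a module of $S$, and its columns form a module of $S'$.

We claim that $a,b,c$ lie in different pieces. Suppose that a row $a'$ shares a column $p$ with $a$, and take $q$ and $s$ in the supports of $b$ and $c$. Then $p,q,s$ is a directed triangle of columns that are not proportional. Lemma \ref{lem:triangle}, applied to $M^{\mathsf T}$, shows that $a',b,c$ is a directed triangle. Its rows have disjoint supports because those of $b$ and $c$ do. Repeating this step, we find that every row in the piece of $a$ forms such a triangle with $b$ and $c$. Hence this piece contains neither $b$ nor $c$, and the claim follows by symmetry.

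By Lemma \ref{lem:modules}(ii), $P$ is the union of the row sets of at least three pieces. The columns of these pieces form a strongly connected set, since the arcs between pieces are the same on both sides. Let $P'$ be the strong component that contains this set. The same argument for $M^{\mathsf T}$ shows that $P'$ is a union of column sets of pieces whose rows form a strongly connected set. That set contains $P$, so it equals $P$. Thus $P$ and $P'$ consist of the same pieces.

The rows of each of these pieces form a proper module of $P$, so every block of $P$ is a union of such row sets. The same holds for the columns and $P'$. A collection of pieces gives a proper module of $P$ if and only if it gives a proper module of $P'$. Therefore, the blocks correspond.
\end{proof}

In the situation of Lemma \ref{lem:transport}, we say that $M$ \textit{transports} $P$ to $P'$. Note that $M^{\mathsf T}$ then transports $P'$ to $P$ with the inverse bijection. We now use the Bethe bound for the second time.

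\begin{lemma}\label{lem:holonomy}
If a chain of links transports $P$ back to itself, then the resulting permutation of the blocks of $P$ is the identity.
\end{lemma}
\begin{proof}
Let $\pi$ be the permutation. We may repeat the chain any number of times that is congruent to one modulo the order of $\pi$, so assume that its length is at least three. Let $U$ be the union of the blocks moved by $\pi$, and suppose that $U$ is nonempty. In the product of the links, a row indexed by a label in the block $X$ is nonzero and is supported in $\pi(X)$. The restriction of the product to $U\times U$ therefore has zero diagonal and no zero row. Its trace is zero and its spectral radius is positive, which contradicts (\ref{eq:trace}).
\end{proof}

\begin{lemma}\label{lem:transitive}
There is a compatible choice in which every tournament is transitive.
\end{lemma}
\begin{proof}
Take a compatible choice with the largest total number of strong components, and suppose that some strong component $P$ has $|P|>1$. Mark one block of $P$. Whenever a link transports a component with a marked block, mark the image of that block. By Lemma \ref{lem:holonomy}, each strong component of each tournament receives at most one marked block.

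Call a pair \textit{special} if its two labels lie in the same strong component and exactly one of them lies in a marked block. Direct the arc of every special pair away from its marked label, and leave all other arcs unchanged.

The new choice is compatible. Indeed, let $M$ witness the adjacency of $(S,a,b)$ and $(S',p,q)$. If neither pair is special, there is nothing to check. Otherwise, we may assume that $(S,a,b)$ is special. The rows $a$ and $b$ are not proportional, so $M$ transports their strong component. Moreover, $M(a,p)>0$ and $M(b,q)>0$. Hence $(S',p,q)$ is special, and $p$ is marked if and only if $a$ is.

Only arcs inside strong components have changed, so no components have merged, while $P$ has been split. This contradicts maximality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the tournaments of Lemma \ref{lem:transitive}, and order each $S$ by putting $a<b$ when $a\to b$. Let $(S_1,\ldots,S_r)$ be full for $\psi\in\Gamma$, and let $x,y\in\prod_iS_i$ satisfy $\psi(x)\psi(y)>0$. Put $I=\{i:x_i\neq y_i\}$. The restriction of $\psi$ to $\prod_i\{x_i,y_i\}$ is a function $\chi$ on $\{0,1\}^I$, where $1$ denotes the larger label. Define
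\[F(h)=\log\sum_{z\in\{0,1\}^I}\chi(z)e^{h\cdot z},\qquad h\in\R^I.\]
For $i\neq j$, the derivative $\partial_i\partial_jF(h)$ is a positive multiple of the determinant of the $2\times2$ table obtained by summing $\chi(z)\prod_{l\neq i,j}e^{h_lz_l}$ over the other coordinates. This table is a limit of submatrices of links, in which $w_l$ tends to zero outside $\{x_l,y_l\}$. By (\ref{eq:minor}), $\partial_i\partial_jF\geq0$.

It follows that $F(h)-\sum_i\max(h_i,0)$ is supermodular. At $h=R(2z-\mathbf 1)$, this function tends to $\log\chi(z)$ as $R\to\infty$. Hence $\psi(x)\psi(y)\leq\psi(x\wedge y)\psi(x\vee y)$, and $\Gamma$ is orderable.
\end{proof}

\subsection{Consequences and Examples}

There are only finitely many families of orders. For a finite set of rational potentials, Theorem \ref{thm:main} therefore gives an algorithm that decides (a) and (d). Without hard constraints, the criterion is simpler.

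\begin{corollary}\label{cor:positive}
Suppose that all potentials in $\Gamma$ are strictly positive. Then $\ZB(G)\leq Z(G)$ for every $\Gamma$-model if and only if one linear order on $D$ makes all of them log-supermodular.
\end{corollary}
\begin{proof}
The tuple $(D,\ldots,D)$ is full for every $\psi\in\Gamma$. Conversely, an order on $D$ restricts to every subset.
\end{proof}

Positivity is needed here. Let $D=\mathbb{Z}_3$, and let $\psi_a$ be the indicator of $\{(a,a+1),(a+1,a+2)\}$. The set $\{\psi_0,\psi_1,\psi_2\}$ is orderable: put $a<a+1$ on each two-element set $\{a,a+1\}$. No single order on $D$ works, as it would have to be cyclic. In contrast, the indicator of $\{(a,a+1):a\in\mathbb{Z}_3\}$ admits compatible tournaments but is not orderable. On a directed cycle of length four, it gives $Z=0$ and $\ZB=1$.

We can also determine which translation invariant smoothness priors, of the kind used in computer vision, guarantee a lower bound.

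\begin{corollary}
Let $D=\{1,\ldots,q\}$ and $\psi(a,b)=e^{-d(|a-b|)}$, where $d$ is real valued and $0=d(0)<d(1)\leq d(j)$ for $1\leq j<q$. Then $\ZB(G)\leq Z(G)$ for every $\{\psi\}$-model if and only if $d$ is convex on $\{0,\ldots,q-1\}$.
\end{corollary}
\begin{proof}
Suppose that $\psi$ is log-supermodular for an order $\prec$, and let $a\prec b\prec c$. Comparing $(a,c)$ with $(b,b)$ gives $d(|a-c|)\geq d(|a-b|)+d(|b-c|)>d(1)$. Consecutive integers are thus consecutive in $\prec$, so $\prec$ is the usual order or its reverse. For these orders, log-supermodularity is equivalent to the convexity of $d$. Now apply Corollary \ref{cor:positive}.
\end{proof}

\section{Models without Unary Potentials}\label{sec:undec}

Let $W$ be a symmetric matrix with positive entries, and let $G=(V,E)$ be a finite simple graph. We write $Z(G,W)$ and $\ZB(G,W)$ for the two partition functions of the model with potential $W$ on every edge and $\phi_i\equiv1$. Thus $Z(G,W)$ counts weighted homomorphisms from $G$ to $W$.

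\begin{theorem}\label{thm:undec}
There is an integer $q$ for which the following problem is undecidable: given a symmetric $q\times q$ matrix $W$ of positive integers, determine whether $\ZB(G,W)\leq Z(G,W)$ for all finite simple graphs $G$.

The problem remains undecidable if $G$ ranges only over bipartite graphs. For each fixed $\delta>0$, both versions remain undecidable under the promise that $W$ is entrywise within a factor $1\pm\delta$ of a log-supermodular matrix.
\end{theorem}

A \textit{probabilistic automaton} consists of rational row-stochastic $n\times n$ matrices $P_1,\ldots,P_r$ with $r\geq1$, a rational probability row vector $p$, a column vector $f\in\{0,1\}^n$, and a rational threshold $\lambda\in(0,1)$. For a word $u$ over $\{1,\ldots,r\}$, let $P_u$ be the corresponding product. The word is \textit{accepted} if $pP_uf>\lambda$.

\begin{theorem}\label{thm:paz}
It is undecidable whether a probabilistic automaton accepts some word, even for suitable fixed values of $n$ and $r$.
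\end{theorem}
\begin{proof}
See \cite{paz} and, for fixed $n$ and $r$, \cite{bc}.
\end{proof}

Matrix products appear naturally on cycles. The reduction has two further tasks. It must control graphs of arbitrary degree with many cycles, and it must read a word from a graph that has neither labels nor orientations. We handle the first task in Sections \ref{sec:loop} and \ref{sec:bethe}, and the second in Section \ref{sec:read}.

\subsection{A Nonnegative Loop Expansion}\label{sec:loop}

Fix an automaton, and put $P_0=-\lambda^{-1}fp$.

\begin{lemma}\label{lem:products}
If no word is accepted, then every product of matrices from $P_0,\ldots,P_r$ has trace at least $-1$ and entries of absolute value at most $1/\lambda$. If some word is accepted, then some such product has trace less than $-2$.
\end{lemma}
\begin{proof}
A product without $P_0$ is stochastic. Any other product has the form
\[-\lambda^{-1}(P_uf)(pP_{u'})\prod_j\big(-pP_{u_j}f/\lambda\big).\]
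The entries of $P_uf$ and $pP_{u'}$ lie in $[0,1]$, and $\tr\big((P_uf)(pP_{u'})\big)=pP_{u'}P_uf$. This proves the first claim. For the second, let $u$ be accepted and take a large odd $j$ in $\tr(P_0P_u)^j=(-pP_uf/\lambda)^j$.
\end{proof}

The labels of our model are pairs $(c,\omega)$. The \textit{class} $c$ lies in $\{0,1,\ldots,N\}$, where $N=r+4$. We place the following arcs on the classes:
\[1\to2\to3\to(4+\ell)\to1\qquad(\ell=0,\ldots,r).\]
The arc $3\to4+\ell$ carries the matrix $M_{3,4+\ell}=P_\ell$, and every other arc $c\to c'$ carries $M_{cc'}=I$. Class $0$ meets no arc.

Put $B=n/\lambda>1$. The coordinate $\omega=(a,b,\xi)\in\R\times\R\times\R^n$ ranges over the set $\Omega$ of the $2n+4$ points
\[\pm(B,B,0),\qquad\pm(B,B^{-1}-B,0),\qquad\pm(0,0,e_i)\quad(i=1,\ldots,n).\]
Define a symmetric matrix $K$ by
\[K\big((c,\omega),(c',\omega')\big)=K\big((c',\omega'),(c,\omega)\big)=ba'+\xi^{\mathsf T}M_{cc'}\xi'\qquad\text{if }c\to c',\]
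with $K=0$ between classes that are not joined by an arc. Since $\Omega=-\Omega$,
\begin{equation}\label{eq:zero}
\sum_{\omega'\in\Omega}K\big((c,\omega),(c',\omega')\big)=0.
\end{equation}
For a connected graph $F$ with at least one edge and an assignment $c$ of classes to its vertices, let
\[t(F,c)=\mathbb{E}_\omega\prod_{uv\in E(F)}K\big((c_u,\omega_u),(c_v,\omega_v)\big),\]
where the $\omega_v$ are independent and uniform. This vanishes unless the classes on each edge are joined by an arc, in which case the arcs orient $F$.

\begin{lemma}\label{lem:loops}
If $F$ has a vertex of odd degree, then $t(F,c)=0$. If $c$ orients $F$ as a directed cycle of length $L$, and $M$ is the product of the matrices around it, then
\begin{equation}\label{eq:cycleweight}
t(F,c)=(2/|\Omega|)^L(1+\tr M).
\end{equation}
If no word is accepted, then $t(F,c)\geq0$ for all $F$ and $c$.
\end{lemma}
\begin{proof}
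Assume that $c$ orients $F$. Let $d_v^-$ and $d_v^+$ be the in-degree and out-degree of $v$, and put $d_v=d_v^-+d_v^+$. Replacing $\omega_v$ by $-\omega_v$ multiplies the product by $(-1)^{d_v}$, which proves the first claim.

Now let all degrees be even. The kernel $K$ vanishes between a point with $\xi=0$ and a point with $\xi\neq0$. As $F$ is connected, only assignments that use a single kind of point contribute. Thus
\begin{equation}\label{eq:two}
|\Omega|^{|V(F)|}\,t(F,c)=\prod_v m(d_v^-,d_v^+)+2^{|V(F)|}\sum_{i:V(F)\to[n]}\ \prod_{u\to v}M_{c_uc_v}(i_u,i_v),
\end{equation}
where $m(j,k)=2B^j\big(B^k+(B^{-1}-B)^k\big)$. Since $m(1,1)=2$, we obtain (\ref{eq:cycleweight}).

Next, we have $m(j,k)\geq2B^{j+k}$ for even $k$, and $m(j,k)\geq2B^{j+k-2}$ for odd $k$. Therefore,
\[m(j,k)\geq2B^{(j+k)/2}\qquad\text{if $j+k$ is even and $(j,k)\neq(1,1)$.}\]
Suppose that no word is accepted, and let $U$ be the set of vertices with $(d_v^-,d_v^+)\neq(1,1)$. If $U$ is empty, then $F$ is a directed cycle, and (\ref{eq:cycleweight}) is nonnegative by Lemma \ref{lem:products}. Otherwise, the edges split into $\sum_{v\in U}d_v/2$ directed paths with endpoints in $U$, possibly equal, and interior vertices outside $U$. Summing over the indices at the interior vertices turns each path into an entry of a matrix product. By Lemma \ref{lem:products}, the sum in (\ref{eq:two}) has absolute value at most
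\[n^{|U|}\prod_{v\in U}\lambda^{-d_v/2}\leq\prod_{v\in U}B^{d_v/2}.\]
The first term of (\ref{eq:two}) is at least $2^{|V(F)|}\prod_{v\in U}B^{d_v/2}$, so $t(F,c)\geq0$.
\end{proof}

\subsection{The Matrix and Its Bethe Partition Function}\label{sec:bethe}

Let $\kappa$ be the largest absolute value of an entry of $K$. Choose positive rationals
\begin{equation}\label{eq:param}
\eta\leq\frac{\min(\delta,1)}{8N\kappa},\qquad\varepsilon\leq\frac1{N^2}\min\Big(\frac12,\frac\eta{|\Omega|}\Big).
\end{equation}
One more smallness condition on $\varepsilon$ is imposed in Lemma \ref{lem:select}. Put $w_0=1$ and
\[w_c=\frac14\Big(1-\frac{\varepsilon c^2}{4N}\Big)\qquad(c=1,\ldots,N),\]
and define
\[Q(c,c')=w_cw_{c'}(1+\varepsilon cc'),\qquad W(x,x')=Q(c,c')\big(1+\eta K(x,x')\big)\]
for $x=(c,\omega)$ and $x'=(c',\omega')$. The matrix $Q$ is log-supermodular, because
\[(1+\varepsilon cc')(1+\varepsilon dd')-(1+\varepsilon cd')(1+\varepsilon dc')=\varepsilon(c-d)(c'-d').\]
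The matrix $W$ is symmetric, rational, and positive. Expanding the product over the edges gives
\begin{equation}\label{eq:expand}
Z(G,W)=|\Omega|^{|V|}\sum_{c}\prod_{uv\in E}Q(c_u,c_v)\sum_{A\subseteq E}\eta^{|A|}\prod_{F}t(F,c),
\end{equation}
where $F$ ranges over the connected components formed by the edges in $A$. We next show that the Bethe partition function does not depend on $K$.

\begin{lemma}\label{lem:blind}
For every graph $G$, we have $\ZB(G,W)=|\Omega|^{|V|}\ZB(G,Q)$.
\end{lemma}
\begin{proof}
Given consistent beliefs $\bar\tau$ for $Q$, put
\begin{equation}\label{eq:lift}
\tau_u(c,\omega)=\frac{\bar\tau_u(c)}{|\Omega|},\qquad\tau_{uv}(x,x')=\frac{\bar\tau_{uv}(c,c')\big(1+\eta K(x,x')\big)}{|\Omega|^2}.
\end{equation}
These beliefs are consistent by (\ref{eq:zero}). The factors $1+\eta K$ cancel inside the logarithms, so the Bethe objective at $\tau$ exceeds the one at $\bar\tau$ by exactly $|V|\log|\Omega|$. It suffices to show that the beliefs at every BP fixed point for $W$ have the form (\ref{eq:lift}). This holds if the messages do not depend on $\omega$.

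The fixed point equations are $m_{u\to v}(x)\propto\sum_{x'}W(x,x')\prod_{z\in\partial u\setminus v}m_{z\to u}(x')$. After normalization, we may write $m_{u\to v}(c,\omega)=w_cg_{u\to v}(c,\omega)$, where
\[g_{u\to v}(x)=\sum_{x'}\nu(x')(1+\varepsilon cc')\big(1+\eta K(x,x')\big),\qquad\nu(x')\propto w_{c'}^{d}\prod_{z\in\partial u\setminus v}g_{z\to u}(x').\]
Here $d$ is the degree of $u$, and $\nu$ is a probability distribution. By (\ref{eq:param}), we have $0<g<2$. Also, $g=1$ on class $0$, so the normalizing constant of $\nu$ is at least $|\Omega|$.

Let $\Delta$ be the maximum of $|g(c,\omega)-g(c,\omega')|$ over all directed edges and all $c,\omega,\omega'$. Within class $0$, $\nu$ is constant. Within any other class, its values differ by at most
\[\frac{4^{-d}(d-1)2^{d-2}\Delta}{|\Omega|}\leq\frac\Delta{|\Omega|}.\]
Only the term of $g_{u\to v}$ that contains $K$ depends on $\omega$. By (\ref{eq:zero}), we may subtract from $\nu$ its average on each class when computing that term, so its absolute value is at most $2N\eta\kappa\Delta$. Hence $\Delta\leq4N\eta\kappa\Delta\leq\Delta/2$, and $\Delta=0$.
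\end{proof}

\begin{corollary}\label{cor:yes}
If no word is accepted, then $\ZB(G,W)\leq Z(G,W)$ for every graph $G$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:loops}, we may keep only the terms with $A=\emptyset$ in (\ref{eq:expand}). Theorems \ref{thm:ruozzi} and \ref{thm:vontobel} and Lemma \ref{lem:blind} then give
\[Z(G,W)\geq|\Omega|^{|V|}Z(G,Q)\geq|\Omega|^{|V|}\ZB(G,Q)=\ZB(G,W).\qedhere\]
\end{proof}

\subsection{Reading a Word from a Graph}\label{sec:read}

We will attach trees to a vertex so that, among the nonzero classes, one chosen class dominates. Let $\mu=\mu(\varepsilon)=\sum_ccw_c/\sum_cw_c$.

\begin{lemma}\label{lem:select}
We can compute integers $0<j_c<l_c$ for $c=1,\ldots,N$ and a rational $\varepsilon$ satisfying (\ref{eq:param}) such that, for each $c$, the function
\[R_c(c')=w_{c'}^{l_c}(1+\varepsilon\mu c')^{j_c}\]
has its unique maximum over $c'\in\{1,\ldots,N\}$ at $c'=c$.
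\end{lemma}
\begin{proof}
Since $N\geq5$, we have $\mu(0)=N(N+1)/(2N+8)>1$. Choose $j_c/l_c=c/(2N\mu(0))$. As $\varepsilon\to0$,
\[\frac1{l_c}\log R_c(c')=-\log4+\frac{\varepsilon}{4N}\big(c^2-(c-c')^2\big)+O(\varepsilon^2).\]
The claim thus holds for all sufficiently small $\varepsilon$. It consists of finitely many inequalities between rational numbers, so we may halve $\varepsilon$ until they are satisfied.
\end{proof}

We use this value of $\varepsilon$ in the definition of $W$. Note that $R_c(0)=1$, while $R_c(c')<1$ for $c'\geq1$.

\begin{lemma}\label{lem:no}
If some word is accepted, then $\ZB(G,W)>Z(G,W)$ for some unicyclic bipartite graph $G$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:products}, there is a closed directed walk $c_1^*,\ldots,c_L^*$ on the classes, with $L$ a positive multiple of four, whose matrix product has trace less than $-2$. Start with a cycle $C$ on the vertices $1,\ldots,L$. For integers $s$ and $h$, attach $sl_{c_i^*}$ new neighbors to vertex $i$. Let $sj_{c_i^*}$ of them be leaves, and give each of the others $h$ leaves of its own. The resulting graph $G$ is unicyclic and bipartite.

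In the model with matrix $Q$, summing out a leaf gives its neighbor a weight proportional to $w_c(1+\varepsilon\mu c)$. Summing out a neighbor with $h$ leaves gives a weight proportional to $w_c(1+\varepsilon\mu_hc)$. Here $\mu_h$ is the mean class under the weights $w_c^{h+1}(1+\varepsilon\mu c)^h$, so $\mu_h\to0$ as $h\to\infty$.

Let $\pi_i(c)$ be the product of these weights at vertex $i$ and the factor $w_c^2$ from its two cycle edges. Then $\pi_i(0)=1$, and $\pi_i(c)\to w_c^2R_{c_i^*}(c)^s$ as $h\to\infty$. Put $\sigma_i=\sum_{c\geq1}\pi_i(c)$. If first $h\to\infty$ and then $s\to\infty$, Lemma \ref{lem:select} gives
\begin{equation}\label{eq:limit}
\sigma_i\to0\qquad\text{and}\qquad\pi_i(c_i^*)/\sigma_i\to1.
\end{equation}

Up to a positive constant, the transfer matrix for $Q$ is $T=\prod_i\big(\operatorname{diag}(\pi_i)XX^{\mathsf T}\big)$, where row $c$ of $X$ is $(1,\sqrt\varepsilon\,c)$. Its nonzero eigenvalues are those of $\prod_iA_i$, where $A_i=X^{\mathsf T}\operatorname{diag}(\pi_i)X$. Each $A_i$ is a nonnegative $2\times2$ matrix whose upper left entry is at least one, and
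\[0\leq\det A_i\leq\varepsilon N^2\sigma_i(1+\sigma_i).\]
Hence $\rho(T)\geq1$ and
\[\tr T-\rho(T)=\frac{\prod_i\det A_i}{\rho(T)}\leq\prod_i\varepsilon N^2\sigma_i(1+\sigma_i).\]

By Lemma \ref{lem:loops}, only $A=\emptyset$ and $A=E(C)$ contribute to (\ref{eq:expand}). By Lemmas \ref{lem:cycle} and \ref{lem:blind}, the difference $Z(G,W)-\ZB(G,W)$ is therefore a positive multiple of
\[\frac{\tr T-\rho(T)}{\prod_i\sigma_i}+\eta^L\sum_{c\in\{1,\ldots,N\}^L}t(C,c)\prod_i\frac{\pi_i(c_i)}{\sigma_i}(1+\varepsilon c_ic_{i+1}),\]
with indices taken modulo $L$. In the limit (\ref{eq:limit}), the first term is eventually at most $(2\varepsilon N^2)^L\leq(2\eta/|\Omega|)^L$. The second term tends to
\[\eta^L\,t(C,c^*)\prod_i(1+\varepsilon c_i^*c_{i+1}^*),\]
which is less than $-(2\eta/|\Omega|)^L$ by (\ref{eq:cycleweight}). The difference is thus negative for suitable $s$ and $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undec}]
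The matrix $W$ is computable from the automaton, and its size $q=(r+5)(2n+4)$ depends only on $n$ and $r$. It is entrywise within a factor $1\pm\delta$ of the matrix $(x,x')\mapsto Q(c,c')$, which is log-supermodular when the labels are sorted by class. Clearing denominators multiplies $Z$ and $\ZB$ by the same number. By Corollary \ref{cor:yes} and Lemma \ref{lem:no}, the bound holds on all graphs if no word is accepted, and it fails on a bipartite graph otherwise. The result now follows from Theorem \ref{thm:paz}.
\end{proof}

\begin{corollary}
The symmetric matrices $W$ of positive integers that satisfy $\ZB(G,W)\leq Z(G,W)$ on all finite simple graphs cannot be enumerated by an algorithm.
\end{corollary}
\begin{proof}
The Bethe objective is continuous on a rational polytope. A violation is therefore certified by a graph and a rational collection of beliefs, so the matrices that violate the bound can be enumerated. An enumeration of the others would contradict Theorem \ref{thm:undec}.
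\end{proof}

\section{Conclusions}

Over finite alphabets, every Bethe lower bound that holds for arbitrary factor graphs and arbitrary unary potentials follows from Ruozzi's theorem after deleting and reordering labels. A bound of a different kind must restrict either the unary potentials or the factor graph. When the unary potentials are removed altogether, the potentials that satisfy the bound have no effective description, even in a small neighborhood of the log-supermodular ones.

We have not determined whether the stronger inequality $Z(H,W)\leq Z(G,W)^k$ is also undecidable. Our characterization also does not cover restricted ways of joining factors, such as the bipartite normal factor graphs of \cite{sv}, because its proof uses each link in both directions. In particular, it does not settle Vontobel's conjecture that the cover inequality holds for permanents \cite{perm}. A characterization for that setting is a natural next problem.

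\end{document}
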